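\documentclass[11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\intercal}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\avg}[1]{\langle #1\rangle}

\title{Adaptive Momentum Finds the Smoothest Path\\ to Gradient Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Romano, Zaffran, and Tibshirani proved upper bounds on the tradeoff that heavy
ball achieves between gradient equilibrium error and smoothness of the
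iterates, and asked whether another method can do better. We determine the
minimax tradeoff over all deterministic online methods, with sharp constants in
every dimension. Let the losses be $L$-Lipschitz and restorative with radius
$h$, and let $s$ bound the average second difference of the iterates. In one
dimension, we find the best long-run bound on the sum of gradients to within an
additive $L/2$. It behaves as $(\pi/2)L\sqrt{h/s}$ for small $s$, and heavy ball
does not attain it. In higher dimensions, we improve the known order
$LT^{1/2}(h/s)^{1/4}$ to $L(hT/s)^{1/3}$ for $T^{-2}\ll s/h\ll T^{-1/2}$. The
optimal constant is $(3/4)^{1/3}$ in the plane and $(4/3)^{1/6}$ in every larger
dimension. We also obtain sharp constants under small positive curvature. The
optimal methods adjust their momentum according to the running sum of gradients.
\end{abstract}

\section{Introduction}
\label{sec:intro}

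Iterates $\theta_1,\theta_2,\ldots\in\R^d$ are in \emph{gradient equilibrium}
(GEQ) for losses $\ell_1,\ell_2,\ldots$ with (sub)gradients $g_1,g_2,\ldots$ if
\[
\frac1T\sum_{t=1}^T g_t(\theta_t)\to0\quad\text{as }T\to\infty. \tag{GEQ}
\]
This criterion is due to \citet{ajt}. It expresses long-run coverage when the
losses are quantile losses, and long-run unbiasedness when they are squared
losses.

Reaching equilibrium quickly requires reacting to recent gradients, and this
makes the path of iterates rough. \citet{rzt} measured roughness by the average
size of the second differences of the path. Under a budget $s$ on this average,
they showed that heavy ball (HB) improves the univariate GEQ bound of gradient
descent from order $1/s$ to order $1/\sqrt s$, with related gains in higher
dimensions. Their Pareto frontier compares upper bounds for particular methods,
and they left open whether heavy ball is optimal.

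We compute the frontier of the problem itself, as summarized in
Table~\ref{tab:summary}. Under weak curvature, heavy ball turns out to have the
optimal order, although for $d\ge2$ this order is polynomially smaller than its
known guarantee. Already for $d=1$, it does not have the optimal constant. The
frontier is attained by methods that use heavy momentum while the sum of
gradients is small, and shed momentum as the sum nears its limit.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\toprule
Curvature & Dimension & \citet{rzt} & Minimax value\\
\midrule
weak & $d=1$ & $2\sqrt2\,(h/s)^{1/2}$ & $(\pi/2)\,(h/s)^{1/2}$\\
weak & $d=2$ & order $T^{1/2}(h/s)^{1/4}$ & $(3/4)^{1/3}(hT/s)^{1/3}$\\
weak & $d\ge3$ & order $T^{1/2}(h/s)^{1/4}$ & $(4/3)^{1/6}(hT/s)^{1/3}$\\
positive & $d=2$ & $(h/(\kappa s))^{1/2}$ & $(1/2)\,(h/(\kappa s))^{1/2}$\\
positive & $d\ge3$ & $(h/(\kappa s))^{1/2}$ & $(4/27)^{1/4}(h/(\kappa s))^{1/2}$\\
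\bottomrule
\end{tabular}
\caption{Bounds on $\max_{t\le T}\norm{\sum_{k\le t}g_k(\theta_k)}/L$ under
smoothness budget $s$, where $\kappa$ is the normalized curvature. The last
column gives leading terms in the regimes of Theorems~\ref{thm:one}
and~\ref{thm:multi}. Remark~\ref{rem:compare} explains the multivariate entries
in the third column.}
\label{tab:summary}
\end{table}

\paragraph{Contributions summary.}
\begin{itemize}
\item We define the minimax frontier and introduce two adaptive momentum methods
(Section~\ref{sec:methods}).
\item For $d=1$, we give a formula for the long-run frontier that is accurate to
within $L/2$, and we separate heavy ball from it (Section~\ref{sec:one}).
\item For $d\ge2$, we improve the exponents in the heavy ball guarantee. We then
prove upper and lower bounds on the frontier whose leading constants agree,
under weak curvature and under small positive curvature
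(Section~\ref{sec:multi}).
\end{itemize}

\paragraph{Related work.}
The smoothness penalty and the question we study come from \citet{rzt}, and the
restorativity assumptions from \citet{ajt}. Our methods start from the moving
average form \citep{sebbouh} of heavy ball \citep{polyak}. Our multivariate
upper bound reuses the telescoping of squared momentum in Proposition~B.1 of
\citet{rzt}.

Other recent work connects GEQ to the approachability theory of
\citet{blackwell}: \citet{lee} prove that the two are equivalent, and
\citet{zhang} treat constrained iterates. In online conformal prediction,
\citet{gui} and \citet{liang} study statistical costs of enforcing long-run
coverage. These tradeoffs differ from ours. Nonlinear feedback from a running
error sum appears in conformal PID control \citep{pid}, which passes the sum
through a tangent function to set the iterate. In our methods the sum also sets
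the momentum. The way we balance two objectives for $d\ge2$ is in the spirit of
approachability and of drift-plus-penalty analysis \citep{neely}.

Our multivariate adversary plays gradients nearly orthogonal to the iterate, a
device from minimax regret analysis \citep{abernethy,mcmahan}. \citet{chen} use
it against learners with a limited number of switches. To our knowledge, lower
bounds for GEQ under a budget on second differences were not previously known.

\section{Adaptive momentum methods}
\label{sec:methods}

Fix $h,L>0$ and $\phi\in[0,hL]$, and put $\kappa=\phi/(hL)$. Vector norms are
Euclidean. A loss is \emph{admissible} if its (sub)gradients satisfy
\[
\norm{g(\theta)}\le L\ \text{ for all }\theta,\qquad
g(\theta)^\T\theta\ge\phi\ \text{ whenever }\norm\theta>h.
\]
The case $\phi=0$ is called weak curvature, and $\phi>0$ positive curvature. The
choice of subgradient is part of the instance. For $T\ge3$, write
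$\Delta^2\theta_t=\theta_{t+1}-2\theta_t+\theta_{t-1}$ and
\[
E_T=\max_{t\le T}\Bigl\lVert\sum_{k=1}^t g_k(\theta_k)\Bigr\rVert,\qquad
S_T=\frac1{T-2}\sum_{t=2}^{T-1}\norm{\Delta^2\theta_t}.
\]
A \emph{method} is any deterministic rule that selects $\theta_t$ from the first
$t-1$ losses and the problem parameters. The \emph{minimax frontier} is
\[
\cE_d(s,T)=\inf\bigl\{\sup E_T:\text{ methods with }\sup S_T\le s\bigr\},
\]
where both suprema are over admissible sequences. If $\phi=0$, a sequence can
switch to the zero loss at any time. In that case $\cE_d(s,T)/T$ is also the
minimax norm of the average gradient at time $T$. Our upper bounds use only the
observed gradients and do not need convexity, while our lower bounds use only
convex losses.

Throughout, $w_t=-g_t(\theta_t)/L$ and $x_t=w_1+\cdots+w_t$, with $x_0=0$.

\paragraph{Heavy ball.}
With $\theta_1=0$, step size $\eta>0$, and momentum $\beta\in[0,1)$, the heavy
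ball updates of \citet{rzt} sum to
\begin{equation}
\label{eq:hb}
\theta_{t+1}=\beta\theta_t+(1-\beta)\eta Lx_t.
\end{equation}
So the iterate is a moving average of a target proportional to $x_t$. Their
Corollary~4.1 gives
\begin{equation}
\label{eq:hb-smooth}
S_T\le\Bigl(\frac{2(1-\beta)}{1+\beta}+\frac{(1-\beta)^2}{2(T-2)}\Bigr)\eta L.
\end{equation}

\paragraph{Univariate method.}
Choose $N\ge1/2$ and $r>h$. Let $\alpha=\pi/(4N+2)$, and let $\bar x$ denote $x$
clipped to $[-N,N]$. Starting from $\theta_1=0$, set
\begin{equation}
\label{eq:sine}
\theta_{t+1}=\beta_t\theta_t+(1-\beta_t)\,r\,
\frac{\sin(2\alpha\bar x_t)}{\cos\alpha},\qquad
\beta_t=\frac{\cos(2\alpha\bar x_t)-\sin\alpha}{\cos(2\alpha\bar x_t)+\sin\alpha}.
\end{equation}
The momentum is largest at $x_t=0$. It vanishes at $x_t=\pm N$, where the target
is $\pm r$.

\paragraph{Multivariate method.}
Let $c_2=1/4$, and $c_d=2/(3\sqrt3)$ for $d\ge3$. Choose $\eps\in(0,1/20]$ and
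define
\[
R_t=\bigl(3c_dh(t+\eps T)/s\bigr)^{1/3}\ \text{ if }\phi=0,\qquad
R_t=\bigl(c_dh/(\kappa s)\bigr)^{1/2}\ \text{ if }\phi>0.
\]
Put $M_t=c_dh/(sR_t)$ and $\sigma_t=\norm{x_t}^2/R_t^2$. Let $\mu(\sigma)$ equal
$4$ for $\sigma\le1+3\eps$, equal $1/2$ for $\sigma\ge1+4\eps$, and interpolate
linearly in between. Time is divided into blocks of length
$n=\lceil\sqrt{h/s}\,\rceil$. Starting from $z_1=0$, for $a=0,n,2n,\ldots$ and
$a<t\le a+n$, set
\begin{equation}
\label{eq:shell}
\theta_t=\frac{hz_t}{R_t},\qquad z_{t+1}=z_t+\frac{x_t-z_t}{m_t},\qquad
m_t=\mu(\sigma_a)M_a.
\end{equation}
The momentum $1-1/m_t$ drops as $x_t$ crosses a thin shell just outside radius
$R_t$.

\section{The univariate frontier}
\label{sec:one}

In this section $d=1$ and $\phi=0$. All proofs are in the appendices.

\subsection{Main results}

We begin with the guarantee for \eqref{eq:sine}, which holds at all horizons
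simultaneously.

\begin{proposition}
\label{prop:one-upper}
On every admissible sequence and for every $T\ge3$, method \eqref{eq:sine}
satisfies
\[
E_T\le(N+1)L,\qquad S_T\le4r\tan^2\Bigl(\frac{\pi}{4N+2}\Bigr)+\frac{2r}{T-2}.
\]
\end{proposition}

The same expression appears in a lower bound for all methods.

\begin{proposition}
\label{prop:one-lower}
Let $N\in\{\frac12,1,\frac32,\ldots\}$ and $T\ge3$. If a method has
$E_T<(N+1)L$ on every admissible sequence, then on some admissible sequence
\[
S_T\ge4h\tan^2\Bigl(\frac{\pi}{4N+2}\Bigr)-\frac{12h}{T-2}.
\]
\end{proposition}

The hard sequence consists of multiples of $|\theta\pm h|$, which are quantile
losses at level $1/2$. Letting $r\downarrow h$, we obtain the frontier up to the
rounding of $N$.

\begin{theorem}
\label{thm:one}
For $0<s<4h$, let $\Gamma(s)=\pi L\big/\bigl(4\arctan\sqrt{s/(4h)}\bigr)$. Then
\[
\Gamma(s)\le\liminf_{T\to\infty}\cE_1(s,T)
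\le\limsup_{T\to\infty}\cE_1(s,T)\le\Gamma(s)+\frac L2.
\]
In particular, both limits equal $\frac\pi2L\sqrt{h/s}+O(L)$ as $s/h\to0$.
\end{theorem}

The bound in Section~4.2 of \citet{rzt} is $2L\sqrt{2h/s}$ for $s\le2h$. The
ratio of $\Gamma(s)+L/2$ to it increases from about $0.56$ to about $0.89$ over
this range.

\begin{remark}[Non-Lipschitz losses]
The iterates of \eqref{eq:sine} stay in $[-r,r]$, so
Proposition~\ref{prop:one-upper} needs $|g_t|\le L$ only on that interval. It
covers squared losses with $|y_t|\le h$, with $L=h+r$. It also covers the
asymmetric squared losses on which \citet{rzt} observed heavy ball to diverge.
\end{remark}

\subsection{Heavy ball}

Keeping the factor $1+\beta$ in \eqref{eq:hb-smooth} lowers the constant
$2\sqrt2$ of \citet{rzt} to $2$ as $s/h\to0$. No tuning or analysis of heavy
ball can lower it much further. Define
\[
C_{\rm HB}=\inf_{u>0}\frac{u}{\sqrt{u-\tanh u}}\approx1.94.
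\]

\begin{proposition}
\label{prop:hb-lower}
Let $0<s<h$. Suppose that \eqref{eq:hb}, with some fixed $\eta$ and $\beta$, has
$\limsup_TS_T\le s$ and $\sup_TE_T\le E$ on every admissible sequence. Then
$E\ge C_{\rm HB}L\sqrt{h/s}-L$. Moreover, $C_{\rm HB}\ge\sqrt3>\pi/2$.
\end{proposition}

\section{The multivariate frontier}
\label{sec:multi}

\subsection{Main results}

For $d\ge2$, gradients orthogonal to the iterate can enlarge $x_t$ even when
$\norm{\theta_t}>h$. The rate of growth depends on how far the direction of
$\theta_t$ lags behind that of $x_t$, and reducing this lag costs smoothness.
The next theorem gives the optimal balance.

\begin{theorem}
\label{thm:multi}
Let $d\ge2$, and recall that $c_2=1/4$ and $c_d=2/(3\sqrt3)$ for $d\ge3$. Along
any sequence of parameters in either regime below, and uniformly in $d$, we have
$\cE_d(s,T)=(1+o(1))E_*$.
\begin{enumerate}
\item[(a)] Weak curvature: $\phi=0$, $T^2s/h\to\infty$, and $T^{1/2}s/h\to0$.
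Here
\[
E_*=L\,(3c_d\,hT/s)^{1/3}.
\]
\item[(b)] Positive curvature: $\kappa\to0$, $s/(\kappa h)\to0$, and
$T^2\kappa^3s/h\to\infty$. Here
\[
E_*=L\,\bigl(c_d\,h/(\kappa s)\bigr)^{1/2}.
\]
\end{enumerate}
\end{theorem}

The theorem follows from the next two propositions. We apply the first with
$s/(1+C\eps)$ in place of $s$, and then let $\eps\downarrow0$.

\begin{proposition}
\label{prop:multi-upper}
There is a universal constant $C$ such that, for each $\eps\in(0,1/20]$ and far
enough along either regime, method \eqref{eq:shell} has $S_T\le(1+C\eps)s$ and
$E_T\le(1+C\eps)E_*$ on every admissible sequence.
\end{proposition}

\begin{proposition}
\label{prop:multi-lower}
In either regime, $\liminf\cE_d(s,T)/E_*\ge1$.
\end{proposition}

To see informally where $c_d$ comes from, let $p$ be the mean squared speed of a
moving average of $x_t$ with memory $m$. The lag increases $\norm{x_t}^2/2$ at
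rate $mp$. The mean acceleration is at most $(1-p)/m$ if only one direction is
orthogonal to the iterate, and at most $\sqrt{1-p}/m$ in general. The largest
products of the two rates are $\max_pp(1-p)=c_2$ and $\max_pp\sqrt{1-p}=c_3$.

\begin{remark}[Comparison with earlier bounds]
\label{rem:compare}
Under weak curvature, Corollary~3.12(ii) and Section~4.2 of \citet{rzt} give
order $LT^{1/2}(h/s)^{1/4}$. This exceeds $E_*$ by a factor of order
$(T^2s/h)^{1/12}$, which diverges in regime (a). Under positive curvature, their
Corollary~3.12(iii) requires $\phi\ge\eta L^2(1+\beta)/(2(1-\beta))$ and gives a
bound of at least $h/\eta$. If the right side of \eqref{eq:hb-smooth} is at most
$s$, then $\eta^2L^3\le\phi s$, so that bound is at least
$L\sqrt{h/(\kappa s)}$.
\end{remark}

\subsection{Heavy ball}

The new exponents, unlike the sharp constants above, come from a short argument
that applies to heavy ball itself. The earlier analysis pays for the radius $h$
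in every round, but it is enough to pay once.

\begin{proposition}
\label{prop:hb-upper}
In any dimension and on every admissible sequence, \eqref{eq:hb} satisfies
\[
E_T^2\le\Bigl(\frac h\eta+\frac L{1-\beta}\Bigr)^2+\frac{1+\beta}{1-\beta}L^2T.
\]
\end{proposition}

Together with Theorem~\ref{thm:multi}, this settles the order of the frontier
under weak curvature for all budgets and horizons.

\begin{corollary}
\label{cor:order}
For $\phi=0$ and all $d\ge2$, $s>0$, and $T\ge3$, up to universal constant
factors,
\[
\cE_d(s,T)\asymp L\min\bigl\{T,\ \sqrt T+(hT/s)^{1/3}\bigr\}.
\]
Heavy ball attains this order. In regime (a), it can be tuned to have $S_T\le s$
and $E_T\le(\sqrt3+o(1))L(hT/s)^{1/3}$.
\end{corollary}

\section{Discussion}

Momentum that responds to the running sum of gradients attains the minimax
tradeoff between gradient equilibrium and smoothness. Fixed momentum attains the
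right order under weak curvature, but in one dimension it loses a factor of at
least $2C_{\rm HB}/\pi\approx1.24$ for small budgets.

Our guarantees concern the worst case, and we have not tested the methods on
data. The methods use $h$ and $L$, and \eqref{eq:shell} also uses $T$ or $\phi$.
The multivariate constants are asymptotic. We do not determine them when $s/h$
is of order $T^{-2}$ or $T^{-1/2}$, or when $\kappa$ stays bounded away from
zero. Exact frontiers for asymmetric quantile losses, and for differences of
order three or more, also remain open.

\clearpage
\appendix

Appendix~\ref{app:one} proves the univariate results and
Appendix~\ref{app:multi} the multivariate ones. Rescaling iterates by $h$ and
gradients by $L$ replaces $s$ by $s/h$ and $\phi$ by $\kappa$, so we assume
$h=L=1$. Then $\norm{w_t}\le1$, and $w_t^\T\theta_t\le-\kappa$ whenever
$\norm{\theta_t}>1$. Since methods are deterministic, a lower bound may choose
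$\ell_t$ after seeing $\theta_t$.

For heavy ball, let $q_0=0$ and $q_t=\beta q_{t-1}+(1-\beta)w_t$. Then
\eqref{eq:hb} gives
\begin{equation}
\label{eq:hb-q}
\norm{q_t}\le1,\qquad\theta_{t+1}-\theta_t=\eta q_t,\qquad
\theta_{t+1}=\eta\Bigl(x_t-\frac\beta{1-\beta}q_t\Bigr).
\end{equation}

\section{Proofs for Section~\ref{sec:one} and related results}
\label{app:one}

\subsection{A one-step identity}

Let $\gamma=\tan^2\alpha$, $A_+(x)=\tan\alpha\,\tan(\alpha(N+\bar x))$, and
$A_-(x)=A_+(-x)$. Since $2N\alpha=\pi/2-\alpha$, the function $A_+$ increases
strictly from $0$ to $1$ on $[-N,N]$. For $p\in[0,1]$, define
\[
\hat p(p,x)=(1-p)A_+(x)+p(1-A_-(x)).
\]
This equals $0$ for $x\le-N$, equals $1$ for $x\ge N$, and lies in $(0,1)$
otherwise.

\begin{lemma}
\label{lem:step}
Let $p\in[0,1]$, $|x'-x|\le1$, and $\hat p=\hat p(p,x)$. Then
\[
(1-\hat p)A_+(x')\le(1-p)A_+(x)+\gamma,\qquad
\hat p\,A_-(x')\le p\,A_-(x)+\gamma.
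\]
If $x,x'\in[-N,N]$, the first is an equality when $x'=x+1$, and the second when
$x'=x-1$.
\end{lemma}

\begin{proof}
The substitution $(p,x,x')\mapsto(1-p,-x,-x')$ exchanges the two claims, so we
prove the first. Clipping is $1$-Lipschitz, so we may assume $x,x'\in[-N,N]$. If
$x=N$, the left side is zero. Otherwise $y=\alpha(N+x)$ satisfies
$y+\alpha<\pi/2$, and
\[
A_+(x)=\tan\alpha\tan y,\quad A_-(x)=\tan\alpha\cot(y+\alpha),\quad
A_+(x')\le A^*:=\tan\alpha\tan(y+\alpha),
\]
with equality if $x'=x+1$. Thus $A_-(x)A^*=\gamma$, and the tangent addition
formula gives $(1-A_+(x))A^*=A_+(x)+\gamma$. Now use
$1-\hat p=(1-p)(1-A_+(x))+pA_-(x)$.
\end{proof}

For a sequence $p_t\in[0,1]$, we will write
\[
P_t=(1-p_t)A_+(x_t),\qquad Q_t=p_tA_-(x_t),\qquad v_t=p_{t+1}-p_t.
\]
Note that $0\le P_t+Q_t\le1$ and $\hat p(p_t,x_t)=p_t+P_t-Q_t$.

\subsection{Proof of Proposition~\ref{prop:one-upper}}

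We have $2\cos(\alpha(N+x))\cos(\alpha(N-x))=\sin\alpha+\cos(2\alpha x)$. The
formulas for sums and differences of tangents therefore give
\[
A_+(x_t)+A_-(x_t)=1-\beta_t,\qquad
A_+(x_t)-A_-(x_t)=(1-\beta_t)\frac{\sin(2\alpha\bar x_t)}{\cos\alpha}.
\]
Writing $\theta_t=r(2p_t-1)$, the update \eqref{eq:sine} becomes
$p_{t+1}=\hat p(p_t,x_t)$. In particular, $p_t\in[0,1]$.

If $x_t\ge N$, then $\theta_{t+1}=r>1$, so $x_{t+1}\le x_t$. If $x_t<N$, then
$x_{t+1}<N+1$. By induction and symmetry, $|x_t|\le N+1$ for all $t$.

Next, $v_t=P_t-Q_t$. By Lemma~\ref{lem:step} and $|a-b|=2\max\{a,b\}-a-b$,
\[
|v_{t+1}-v_t|\le2\gamma-(P_{t+1}+Q_{t+1})+(P_t+Q_t).
\]
The sum over $t=1,\ldots,T-2$ is at most $2\gamma(T-2)+1$. Multiplying by
$2r/(T-2)$ gives the bound on $S_T$. \qed

\subsection{Clipping a path}

\begin{lemma}
\label{lem:clip}
If $\tilde\theta_t$ is $\theta_t\in\R$ clipped to $[-1,1]$, then
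$\sum_{t=2}^{T-1}|\Delta^2\tilde\theta_t|\le\sum_{t=2}^{T-1}|\Delta^2\theta_t|+8$.
\end{lemma}

\begin{proof}
Let $u_t=\theta_{t+1}-\theta_t$. Let $n(a)$ count the $t$ for which exactly one
of $u_{t-1},u_t$ exceeds $a$, so that $\sum_t|\Delta^2\theta_t|=\int n(a)\,da$.
Define $\tilde u_t$ and $\tilde n(a)$ likewise. Since $\tilde n(a)=0$ for
$|a|>2$, by symmetry it suffices to show that $\tilde n(a)\le n(a)+2$ for $a>0$.

Suppose $\{t:u_t>a\}$ consists of $k$ maximal intervals, so $n(a)\ge2k-2$. This
set contains $\{t:\tilde u_t>a\}$. Let $i<j<l$ lie in one of the intervals, with
$\tilde u_i,\tilde u_l>a$. The path increases there, so
$-1<\theta_{i+1}\le\theta_j<\theta_{j+1}\le\theta_l<1$, and hence
$\tilde u_j=u_j>a$. Thus $\{t:\tilde u_t>a\}$ consists of at most $k$ intervals,
and $\tilde n(a)\le2k$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:one-lower}}

The admissible loss $|\theta-1|$ produces $w_t=1$ if $\theta_t<1$, and
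$|\theta+1|$ produces $w_t=-1$ if $\theta_t>-1$. We keep $x_t$ in
$\{-N,-N+1,\ldots,N\}$ for $t\ge1$. In the first round, use the zero loss if $N$
is an integer, and half of an applicable loss above otherwise. Let
$p_t=(1+\tilde\theta_t)/2$ and $\hat p_t=\hat p(p_t,x_t)$. For $1\le t<T$, choose
the next move as follows.
\begin{itemize}
\item If $|x_t|<N$, take $w_{t+1}=1$ when $p_{t+1}\le\hat p_t$, and $w_{t+1}=-1$
otherwise. The move is available because $0<\hat p_t<1$.
\item If $x_t=N$, then $\theta_{t+1}\ge1$, since otherwise some admissible
sequence would reach $N+1$. So $p_{t+1}=1=\hat p_t$, and we take $w_{t+1}=-1$.
\item If $x_t=-N$, then similarly $p_{t+1}=0=\hat p_t$, and we take $w_{t+1}=1$.
\end{itemize}
Consider the potential
\[
\Phi_t=\max\{2P_t-v_t,\ 2Q_t+v_t\}=P_t+Q_t+|p_{t+1}-\hat p_t|\in[0,2].
\]
If $w_{t+1}=1$, then $p_{t+1}\le\hat p_t$, so $\Phi_t=2P_t-v_t$. The equality case
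of Lemma~\ref{lem:step} gives $P_{t+1}\ge P_t+\gamma$. If $w_{t+1}=-1$, then in
the same way $\Phi_t=2Q_t+v_t$ and $Q_{t+1}\ge Q_t+\gamma$. In both cases,
\[
\Phi_{t+1}\ge\Phi_t+2\gamma-|v_{t+1}-v_t|,\qquad t=1,\ldots,T-2.
\]
Summing gives $\sum_t|\Delta^2\tilde\theta_t|\ge4\gamma(T-2)-4$, and
Lemma~\ref{lem:clip} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:one}}

The function $N\mapsto4\tan^2(\pi/(4N+2))$ is strictly decreasing, and equals $s$
at $N_s=\Gamma(s)-1/2>1/2$. For any $N>N_s$, Proposition~\ref{prop:one-upper}
with $r$ close to $1$ gives $\cE_1(s,T)\le N+1$ for large $T$. Letting
$N\downarrow N_s$ proves the upper bound. For the lower bound, let $N$ be the
largest multiple of $1/2$ strictly below $N_s$. Proposition~\ref{prop:one-lower}
gives $\cE_1(s,T)\ge N+1\ge\Gamma(s)$ for large $T$. \qed

\subsection{Proof of Proposition~\ref{prop:hb-lower}}

We have $\tanh u\ge u-u^2/3$ for all $u>0$. For $u\le1$ this follows from
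$\tanh u\ge u-u^3/3$, and for $u\ge1$ from $\tanh1>3/4$. Hence
$C_{\rm HB}\ge\sqrt3$. Taking $u=2$ shows that $C_{\rm HB}\le2$.

Put $m=(1+\beta)/(2(1-\beta))$, so that $\beta/(1-\beta)=m-1/2$ and
$\beta\le e^{-1/m}$. First let $x_t=(-1)^t\lambda/2$ for $t\ge1$, where
$\lambda=\min\{1,1/(\eta(1-\beta))\}$. By \eqref{eq:hb}, $|\theta_t|\le1/2$, so
multiples of $|\theta\pm1|$ realize this input. The iterates approach a
two-cycle with $|\Delta^2\theta_t|=\lambda\eta/m$. If $\lambda<1$, this equals
$2/(1+\beta)>s$. Therefore $\lambda=1$ and $m/\eta\ge1/s$.

Now use a different sequence. Play $w_t=1$ while $\theta_t<1$, then $w_t=-1$
while $\theta_t>-1$, and repeat. We may assume $E<\infty$, so each run ends. Let
$X_j=|x_t|$ and $Y_j=|q_t|$ in the last round $t$ of run $j$, with $X_0=Y_0=0$.
By \eqref{eq:hb-q}, both $q_t$ and $x_t$ have the sign of the run. Run $j$ thus
has length $X_{j-1}+X_j$, and
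\[
E\ge X_j\ge1/\eta+(m-\tfrac12)Y_j,\qquad
1-Y_j=\beta^{X_{j-1}+X_j}(1+Y_{j-1}).
\]
Multiplying the identities gives
$\prod_{j\le J}\frac{1-Y_j}{1+Y_j}e^{2X_j/m}\le e^{E/m}$ for every $J$. The
factors therefore have limit inferior at most $1$, so some limit point $(X,Y)$
of $(X_j,Y_j)$ has $Y\ge\tanh(X/m)$. It also satisfies $X-mY\ge1/\eta-Y/2$, and
in particular $mY\le E+1/2$. Consequently,
\[
\frac{E^2}{C_{\rm HB}^2}\ge m\bigl(X-m\tanh(X/m)\bigr)
\ge\frac m\eta-\frac{mY}2\ge\frac1s-\frac E2-\frac14.
\]
Since $C_{\rm HB}\le2$, this implies $(E+1)^2\ge C_{\rm HB}^2/s$. \qed

\section{Proofs for Section~\ref{sec:multi} and related results}
\label{app:multi}

Below, $C$ denotes a universal constant that may change from line to line.
Asymptotic notation refers to regime (a) or (b) with $\eps$ fixed. It is uniform
over dimensions, times, and admissible sequences.

\subsection{Proof of Proposition~\ref{prop:multi-upper}}

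\paragraph{Scales.}
Viewing $R_t$ as a function of real $t$, we have $M_t=R_t(R_t'+\kappa)$ in both
regimes. In (a), $M_t\asymp(s^2T)^{-1/3}$ and
$M_t/R_t\asymp R_t/T\asymp(sT^2)^{-1/3}$. In (b), $M_t\asymp\sqrt{\kappa/s}$,
$M_t/R_t=\kappa$, and $R_t=o(\kappa T)$. Since $M_tR_t=c_d/s\asymp n^2$, in both
regimes
\begin{equation}
\label{eq:scales}
1\ll M_t\asymp M_0\ll n\asymp s^{-1/2}\ll R_t\asymp E_*\ll T.
\end{equation}
The quantity $\Theta_a=R_a^2/(2M_a)$ equals $\frac32(a+\eps T)$ in (a), and is a
constant of size $o(T)$ in (b). So it is nondecreasing, and
$n\ll\Theta_a\le3T$. We complete the last block with arbitrary admissible losses.

\paragraph{Smoothness within a block.}
Let $q_t=z_{t+1}-z_t=(x_t-z_t)/m_t$ and $q_0=0$. Since
$x_{t+1}-z_{t+1}=(1-1/m_t)(x_t-z_t)+w_{t+1}$ and $1\le m_t\le4M_0$, induction
gives $\norm{x_t-z_t}\le4M_0$. Hence $\norm{q_t}=O(1)$. With $\iota_t=1/R_t$,
\[
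\Delta^2\theta_t=\iota_{t+1}q_t-\iota_{t-1}q_{t-1}+z_t\Delta^2\iota_t
=\iota_t(q_t-q_{t-1})+o(s).
\]
The error is zero in (b). In (a) it is $O(1/(R_tT))=o(s)$, because
$\norm{z_t}=O(T)$ and $s\asymp T/R_t^3$.

Fix a block $a<t\le a+n$. Write $\mu=\mu(\sigma_a)$ and $m=\mu M_a$, and let
$\avg\cdot$ denote the average over the block. Define $y_a=0$ and
$y_t=y_{t-1}+(w_t-y_{t-1})/m$, so $\norm{y_t}\le1$. The sequence $q_t$ obeys the
same recursion for $t\ge a+2$. Thus $q_t-y_t$ decays geometrically, and over the
block it has total norm $O(m)=o(n)$ and total variation $O(1)=o(n/m)$. Let $V_a$
be the sum of $\norm{\Delta^2\theta_t}$ over the block, omitting $t=1$. Since
$R_am=\mu c_d/s$,
\begin{equation}
\label{eq:cost0}
V_a\le\frac{ns}{c_d\mu}\bigl(\avg{\norm{w_t-y_{t-1}}}+o(1)\bigr).
\end{equation}
Put $p=\avg{\norm{y_{t-1}}^2}\in[0,1]$. Telescoping
$\norm{y_t}^2-\norm{y_{t-1}}^2=\frac2my_{t-1}^\T(w_t-y_{t-1})+O(m^{-2})$ gives
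$\avg{w_t^\T y_{t-1}}=p+o(1)$. Expanding the square then gives
$\avg{\norm{w_t-y_{t-1}}^2}\le1-p+o(1)$. Therefore
\begin{equation}
\label{eq:energy}
\avg{w_t^\T q_t}=p+o(1),\qquad\avg{\norm{w_t-y_{t-1}}}\le\sqrt{1-p}+o(1).
\end{equation}

\paragraph{Blocks outside the ball.}
Suppose $\sigma_a\ge1+\eps$. Throughout the block,
$\norm{z_t-x_a}\le n+4M_0=o(R_a)$. Hence $\norm{\theta_t}>1$ and
$w_t^\T z_t\le-\kappa R_a$. Summing
$\norm{x_t}^2-\norm{x_{t-1}}^2\le2w_t^\T x_t=2w_t^\T(z_t+mq_t)$ yields
\begin{equation}
\label{eq:growth}
\norm{x_{a+n}}^2-\norm{x_a}^2\le2n\bigl(mp-\kappa R_a+o(m)\bigr).
\end{equation}
Let $f(p)=1-p$ for $d=2$, and $f(p)=\sqrt{1-p}$ for $d\ge3$. We claim that some
$p\in[0,1]$ satisfies both \eqref{eq:growth} and
\begin{equation}
\label{eq:cost}
V_a\le\frac{ns}{c_d\mu}\bigl(f(p)+3\eps+o(1)\bigr).
\end{equation}
For $d\ge3$, this is already proved. For $d=2$, let $u=x_a/\norm{x_a}$. Since
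$z_t/\norm{z_t}=u+o(1)$, we have $u^\T w_t\le o(1)$. There are two cases.

If $\avg{|u^\T w_t|}\ge\eps$, then $\avg{u^\T w_t}\le-\eps+o(1)$. The left side
of \eqref{eq:growth} is then at most $-2nR_a(\eps-o(1))+n^2\le-2n\kappa R_a$. So
we may replace $p$ by $0$, and \eqref{eq:cost} follows from \eqref{eq:cost0} and
\eqref{eq:energy}.

If $\avg{|u^\T w_t|}<\eps$, then $\avg{|u^\T y_{t-1}|}<\eps$ as well, because $y$
is a moving average of $w$ started at zero. The components orthogonal to $u$ are
scalars, and $|b-b'|\le1-bb'$ for $b,b'\in[-1,1]$. Thus
\[
\norm{w_t-y_{t-1}}\le1-w_t^\T y_{t-1}+2|u^\T w_t|+|u^\T y_{t-1}|.
\]
Averaging and using \eqref{eq:cost0} proves the claim.

Finally, $R_{a+n}^2-R_a^2=2nR_aR_a'(1+o(1))$ and $\sigma_a\ge1$. Together with
$M_a=R_a(R_a'+\kappa)$, these turn \eqref{eq:growth} into
\begin{equation}
\label{eq:sigma}
\sigma_{a+n}-\sigma_a\le\frac n{\Theta_a}\bigl(\mu p-1+o(1)\bigr).
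\end{equation}

\paragraph{The bound on $E_T$.}
In a block with $\sigma_a\le2$, the value of $\sigma_t$ changes by $o(1)$. If
$\sigma_a\ge1+4\eps$, then $\mu=1/2$, and \eqref{eq:sigma} gives
$\sigma_{a+n}\le\sigma_a$. By induction, $\sigma_t\le1+5\eps$ at all times. Hence
$E_T\le\sqrt{1+5\eps}\,R_T\le(1+C\eps)E_*$.

\paragraph{The bound on $S_T$.}
Let $\lambda=1$ for $d=2$, and $\lambda=\sqrt3/2$ for $d\ge3$. In both cases,
$f(p)\le2\sqrt{c_d\lambda}-\lambda p$. For $d=2$ this is an identity, and for
$d\ge3$ it is the inequality $\sqrt{1-p}\le\lambda(1-p)+1/(4\lambda)$. Since
$2\sqrt{c_d\lambda}/\mu\le c_d+\lambda/\mu^2$, we get
\[
f(p)/\mu\le c_d+(\lambda/\mu^2)(1-\mu p).
\]
When $\mu=4$, we also have $f(p)/\mu\le c_d$. Let $\chi(\sigma)$ equal $0$ for
$\sigma\le1+2\eps$, equal $1$ for $\sigma\ge1+3\eps$, and interpolate linearly.
Set $\Lambda(\sigma)=\chi(\sigma)\lambda/\mu(\sigma)^2$. Taking convex
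combinations of the last two bounds,
\begin{equation}
\label{eq:support}
f(p)/\mu(\sigma)\le c_d+\Lambda(\sigma)(1-\mu(\sigma)p)
\quad\text{for all $\sigma\ge0$ and $p\in[0,1]$}.
\end{equation}
The function $U(\sigma)=\int_0^\sigma\Lambda$ is nondecreasing, has a Lipschitz
derivative, and lies in $[0,12\eps]$ on $[0,1+5\eps]$. For $\sigma_a\ge1+\eps$,
apply monotonicity of $U$ to \eqref{eq:sigma} and then expand to first order. As
$n/\Theta_a\to0$, this gives
\[
\Theta_a\bigl(U(\sigma_{a+n})-U(\sigma_a)\bigr)
\le n\bigl(\Lambda(\sigma_a)(\mu p-1)+o(1)\bigr).
\]
Combining this with \eqref{eq:cost} and \eqref{eq:support},
\[
V_a+\frac s{c_d}\Theta_a\bigl(U(\sigma_{a+n})-U(\sigma_a)\bigr)\le(1+C\eps)ns.
\]
The same holds when $\sigma_a<1+\eps$. In that case $\mu=4$ and both values of
$U$ vanish, so \eqref{eq:cost0} and \eqref{eq:energy} suffice. Since $\Theta_a$
is nondecreasing and $U(\sigma_0)=0$, summation by parts gives
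$\sum_a\Theta_a(U(\sigma_{a+n})-U(\sigma_a))\ge-36\eps T$. Hence
$\sum_aV_a\le(1+C\eps)s(T-2)$. \qed

\subsection{A tracking game}

The lower bound rests on a game in the directions orthogonal to the iterate.
There, $e_t$ is the lag of the learner and $v_t$ is approximately its velocity.
Let $j=\min\{d-1,2\}$ and $G=2\sqrt{c_d}$, so $1\le G<5/4$.

\begin{lemma}
\label{lem:game}
For each $\eps>0$, there are $\delta,m_0>0$ and $K_0\ge1$ with the following
property. For every $m\ge m_0$, there is a map $W$ from $\R^j\times\R^j$ to the
unit ball of $\R^j$ such that any sequence $(e_t,v_t)_{t=1}^k$ with
\[
\omega_t=W(e_t,v_t),\qquad
\norm{e_{t+1}-e_t-\omega_t+v_{t+1}}\le\delta(1+\norm{v_{t+1}})\quad(t<k)
\]
satisfies
\[
\sum_{t=1}^k\omega_t^\T e_t\ge(G-\eps)mk
-(1+\eps)m^2\sum_{t=1}^{k-1}\norm{v_{t+1}-v_t}-K_0m^2.
\]
\end{lemma}

\begin{proof}
It suffices to prove this with $C\eps$ in place of $\eps$, for $\eps\le1/10$. Put
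$\tau=1/m$ and $\xi_t=\tau e_t$. Append a step with $v_{k+1}=v_k$ and
$e_{k+1}=e_k+\omega_k-v_k$. We choose $K\ge1$ large in terms of $\eps$, and then
$\delta\le1/20$ and $\tau\le\eps/4$ small in terms of $\eps$ and $K$. Constants
$C_\eps$ depend only on $\eps$.

\emph{Step 1: a potential.} If $j=1$, let $H=b=1$. If $j=2$, let
\[
H=3^{-1/4}\begin{bmatrix}\sqrt2&-1\\1&0\end{bmatrix},\qquad
b=\begin{bmatrix}1\\0\end{bmatrix}.
\]
Put $a=Hb$. For $j=2$, we have $a=3^{-1/4}(\sqrt2,1)^\T$ and
$Ha=3^{-1/2}(1,\sqrt2)^\T$. In both cases,
\[
H+H^\T\succeq0,\qquad\norm b=\norm{Ha}=1,\qquad1\le\norm a\le2,\qquad a^\T Ha=G.
\]
Define
\[
\Phi(\xi,v)=\max_{\norm Q_{\rm op}\le1}\bigl(\xi^\T Qa-v^\T Qb\bigr)+\eps\norm v,
\]
where $Q$ ranges over $j\times j$ matrices. This function is $2$-Lipschitz in
$\xi$ and $(1+\eps)$-Lipschitz in $v$, and $\norm\xi+\norm v\le C_\eps\Phi$. By
the singular value decomposition, the maximum is attained at an orthogonal
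matrix $Q$. Fix one, and define the unit vector $\omega^\circ=QHa$. It satisfies
$(\omega^\circ)^\T Qa=G$.

Since $H+H^\T\succeq0$, the matrix $Q\exp(-\tau H)$ has operator norm at most
$1$. Up to $O(\tau^2)$, it maps $a$ to $Qa-\tau\omega^\circ$ and $b$ to
$Qb-\tau Qa$. Use it as a candidate in the maximum. The two terms $\tau v^\T Qa$
cancel, and for any $\norm\omega\le1$ we obtain
\[
\Phi(\xi+\tau(\omega-v),v)\ge\Phi+\tau(\omega^\T Qa-\xi^\T\omega^\circ)
-C_\eps\tau^2(1+\Phi),
\]
where $\Phi=\Phi(\xi,v)$. By hypothesis, the next state $(\xi',v')$ satisfies
$\norm{\xi'-\xi-\tau(\omega-v)}\le\tau\delta(1+\norm v)+2\tau\norm{v'-v}$. So
$\Phi'=\Phi(\xi',v')$ obeys
\begin{equation}
\label{eq:phi}
\begin{gathered}
\Phi'\ge\Phi+\tau D-(1+2\eps)\norm{v'-v},\\
D=\omega^\T Qa-\xi^\T\omega^\circ-C_\eps(\tau+\delta)(1+\Phi).
\end{gathered}
\end{equation}

\emph{Step 2: the strategy.} We make the potential bounded. Let
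$\psi(y)=K(1-\exp(-y/K))$ for $y\ge0$, and $\psi(y)=y$ for $y<0$. With
$\lambda=\psi'(\Phi)=\exp(-\Phi/K)$, define $W$ by
\[
\omega=\lambda\omega^\circ+(1-\lambda)\,\xi/\norm\xi,
\]
where $0/0=0$. The function $\psi$ is increasing and $1$-Lipschitz, with
$|\psi''(y)|\le\exp(-y/K)/K$ for $y\neq0$. Also,
$|\tau D|\le C_\eps\tau(1+\Phi)\le(1+\Phi)/2$. The remainder in the first-order
expansion of $\psi(\Phi+\tau D)$ is therefore at most
$C_\eps\tau^2(1+\Phi)^2\exp(-\Phi/(2K))$, which is $O(\tau^2)$ uniformly in
$\Phi$. Moreover, $\lambda(1+\Phi)\le1+K$, and
\[
\lambda\,\omega^\T Qa\ge\lambda^2G-2(1-\lambda)\ge G-5(1-\lambda).
\]
For small $\tau$ and $\delta$, applying $\psi$ to \eqref{eq:phi} thus gives
\begin{equation}
\label{eq:psi}
\tau\omega^\T\xi+\psi(\Phi')-\psi(\Phi)
\ge\tau\bigl(G-\eps+(1-\lambda)(\norm\xi-5)\bigr)-(1+2\eps)\norm{v'-v}.
\end{equation}
Call a round \emph{fast} if $\norm\xi\le5$ and $\norm v\ge1/\eps$. In any other
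round, either $\norm\xi>5$ or $1-\lambda\le\Phi/K\le(10+2/\eps)/K$. For large
$K$, we then have $(1-\lambda)(\norm\xi-5)\ge-\eps$. In a fast round, this
product is at least $-5$.

\emph{Step 3: fast rounds are rare.} Split the rounds into at most $\tau k+1$
consecutive windows of length at most $\lceil m\rceil$. Let $\nu$ be the total
variation of $v$ within a window. If $\nu>1/(4\eps)$, the window has at most
$2m\le8\eps m\nu$ rounds.

Otherwise, suppose $t$ is its first fast round. All velocities in the window are
within $\norm{v_t}/4$ of $v_t$, and $\norm{v_t}\ge10$. So each later step in the
window moves $\xi$ in the direction $-v_t$ by at least
\[
\tau\bigl(\tfrac34\norm{v_t}-1-\delta(1+\tfrac54\norm{v_t})\bigr)
\ge\tau\norm{v_t}/2\ge\tau/(2\eps).
\]
Fast rounds have $\norm\xi\le5$, so the window contains at most
$1+20\eps m\le21\eps m$ of them.

Altogether, $5\tau$ times the number of fast rounds is at most
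$105\eps(\tau k+1)+40\eps\sum_t\norm{v_{t+1}-v_t}$. Now sum \eqref{eq:psi}, use
$0\le\psi(\Phi)\le K$, and multiply by $m^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:multi-lower}}

Suppose the claim fails. Then, for some fixed $\gamma\in(0,1)$ and along a
subsequence, there are methods with $S_T\le s$ and $E_T\le E:=\gamma E_*$ on all
admissible sequences. Fix $\eps\le1/20$. Choose $\delta\le\eps$ such that
Lemma~\ref{lem:game} holds with tolerance $5\delta$. We may assume
$\kappa\le\delta/2$. Put $A=G/(2s)$. By \eqref{eq:scales},
$A/E\asymp M_0\to\infty$, and we can choose a new block length $n$ with
$M_0\ll n\ll s^{-1/2}$.

\paragraph{Available moves.}
We use three kinds of convex loss.
\begin{enumerate}
\item[(i)] The loss $\kappa\norm\theta$ is admissible. It lowers $\norm x^2/2$ by
at most $\kappa E$.
\item[(ii)] Any $w$ with $\norm w\le1$ and
$-w^\T\theta_t\ge\kappa\norm{\theta_t}$ is realized by
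$\ell(\theta)=\max\{-w^\T\theta,\kappa\norm\theta\}$. This loss is admissible,
since homogeneity gives $g(\theta)^\T\theta=\ell(\theta)\ge\kappa\norm\theta$.
\item[(iii)] If $\norm{\theta_t}\le1-\delta$, any $w$ with $\norm w\le1$ is
realized by $\ell(\theta)=\norm{\theta-\theta_t}$. This loss is admissible, since
for $\norm\theta>1$,
\[
g(\theta)^\T\theta
=\frac{\ell(\theta)^2+\norm\theta^2-\norm{\theta_t}^2}{2\ell(\theta)}
\ge\sqrt{\norm\theta^2-\norm{\theta_t}^2}\ge\sqrt\delta\ge\kappa.
\]
\end{enumerate}

Split rounds $2,\ldots,T$ into blocks of length $n$. Use (i) in round $1$ and in
any leftover rounds. Consider a block with first round $t_0$, and put
\[
r=\norm{\theta_{t_0}},\qquad X=\max\{\norm{x_{t_0-1}},\eps E\},\qquad
m=A/X\asymp M_0.
\]
The \emph{active} rounds of the block are those before the first $t$ with
$\norm{\theta_t-\theta_{t_0}}>\delta\max\{1,r\}$. Use (i) in the other rounds.
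Let $k$ be the number of active rounds, and let
$V=\sum_{t=t_0}^{t_0+n-2}\norm{\Delta^2\theta_t}$. We will play so that
$\norm x^2/2$ increases over the block by at least
\begin{equation}
\label{eq:block}
(G-C\eps)mk-(1+C\eps)m^2XV-K_0m^2-(1+C\eps)\kappa En.
\end{equation}

\paragraph{Blocks with $r\le1-2\delta$.}
In active rounds, use (iii) with $w_t=x_{t_0-1}/\norm{x_{t_0-1}}$, or with any
fixed unit vector if $x_{t_0-1}=0$. These rounds gain at least
$k^2/2\ge Gmk-m^2$, which proves \eqref{eq:block}.

\paragraph{Blocks with $r>1-2\delta$.}
Let $u=\theta_{t_0}/r$. Let $\Pi$ be the orthogonal projection onto a
$j$-dimensional subspace orthogonal to $u$, which we identify with $\R^j$. Put
$\rho=u^\T x_{t_0-1}$, $a_t=u^\T\theta_t$, and $b_t=\Pi\theta_t$. In active
rounds, $\norm{\theta_t-\theta_{t_0}}\le2\delta r$. So $|a_t/r-1|\le2\delta$, and
$\zeta_t=b_t/a_t$ has norm at most $3\delta$. In these rounds, define
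\[
e_t=\Pi x_{t-1}-\rho\zeta_t,\qquad
v_t=\frac\rho{r^2}(a_{t-1}b_t-a_tb_{t-1}),\qquad\omega_t=W(e_t,v_t),
\]
and play
\[
w_t=(1-4\delta)\bigl(\omega_t-(\omega_t^\T\zeta_t)u\bigr)-(1+5\delta)\kappa u.
\]
We have $\norm{w_t}\le(1-4\delta)(1+3\delta)+2\kappa\le1$ and
$-w_t^\T\theta_t=(1+5\delta)\kappa a_t\ge\kappa\norm{\theta_t}$. So (ii) realizes
this move. For consecutive active rounds,
\[
e_{t+1}-e_t=(1-4\delta)\omega_t-\frac{r^2}{a_ta_{t+1}}v_{t+1},\qquad
v_{t+1}-v_t=\frac\rho{r^2}\bigl(a_t\Delta^2b_t-b_t\Delta^2a_t\bigr).
\]
The first identity verifies the hypothesis of Lemma~\ref{lem:game}, because
$|r^2/(a_ta_{t+1})-1|\le5\delta$. The second, with Cauchy--Schwarz, gives
\[
\norm{v_{t+1}-v_t}\le|\rho|\,\norm{\theta_t}\,\norm{\Delta^2\theta_t}/r^2
\le(1+C\eps)X\norm{\Delta^2\theta_t}.
\]
Only $\Pi x$ and $u^\T x$ change in active rounds. By convexity of the squares of
their norms, the total increase of $\norm x^2/2$ over these rounds is at least
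\[
\sum_t(\Pi w_t)^\T\Pi x_{t-1}+\rho\sum_tu^\T w_t
=(1-4\delta)\sum_t\omega_t^\T e_t-(1+5\delta)\kappa\rho k.
\]
Lemma~\ref{lem:game} now gives \eqref{eq:block}.

\paragraph{Almost all rounds are active.}
Fix an integer $J$, and form groups of $J$ consecutive blocks. Since $S_T\le s$,
in all but $4nsT/\delta$ groups the increments $\theta_{t+1}-\theta_t$ stay within
$\delta/(4n)$ of the first increment $v$ of the group. Consider such a group. If
$\norm v\le3\delta/(4n)$, all its rounds are active.

Otherwise, each increment has norm at most $\frac43\norm v$, and component at
least $\frac23\norm v$ in the direction of $v$. A block with an inactive round
must then start at a point of norm $r<4n\norm v/(3\delta)$. Successive starting
points advance by at least $\frac23n\norm v$ in the direction of $v$, so the group
has at most $1+4/\delta$ such blocks.

The fraction of rounds that are not active is therefore at most
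\[
\frac{1+4/\delta}J+\frac{4Jsn^2}\delta+\frac{(J+1)n}T.
\]
The last two terms tend to zero and $J$ is arbitrary. Hence $(1-o(1))T$ rounds
are active.

\paragraph{Summing over blocks.}
Let $F(y)=\int_0^y\max\{z,\eps E\}\,z\,dz$. As a function of $y^2/2$, it is
convex with derivative $\max\{y,\eps E\}$. So $F(\norm x)$ increases over a block
by at least $X$ times \eqref{eq:block}. Since $mX=A$ and $X\le E$, this is at
least
\[
(G-C\eps)Ak-(1+C\eps)A^2V-K_0Am-(1+C\eps)\kappa E^2n.
\]
Each round outside the blocks lowers $F$ by at most $\kappa E^2$. Now sum, using
$\sum V\le sT$, $m=o(n)$, $F(E)\le(1/3+\eps)E^3$, and $GA-A^2s=c_d/s$. We obtain
\[
(1+C\eps)\bigl(E^3/3+\kappa E^2T\bigr)\ge(1-C\eps-o(1))\,c_dT/s.
\]
In (a), $\kappa=0$ and $E^3/3=\gamma^3c_dT/s$. In (b), $E=o(\kappa T)$ and
$\kappa E^2T=\gamma^2c_dT/s$. For small enough $\eps$, either case contradicts
$\gamma<1$. \qed

\subsection{Proof of Proposition~\ref{prop:hb-upper}}

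Let $b=\beta/(1-\beta)$. If $\norm{x_{t-1}}\le1/\eta+b$, then
$\norm{x_t}\le1/\eta+b+1$. Otherwise, \eqref{eq:hb-q} gives $\norm{\theta_t}>1$.
In that case $w_t^\T x_{t-1}\le b\,w_t^\T q_{t-1}\le b$, so
$\norm{x_t}^2\le\norm{x_{t-1}}^2+2b+1$. By induction,
$\norm{x_t}^2\le(1/\eta+b+1)^2+(2b+1)t$. \qed

\subsection{Proof of Corollary~\ref{cor:order}}

For $T^{-2}\le s\le T^{-1/2}$, take $1-\beta=(s^2T)^{1/3}$ and
$\eta=s/(3(1-\beta))$. Then \eqref{eq:hb-smooth} gives $S_T\le s$, and
Proposition~\ref{prop:hb-upper} gives $E_T\le C(T/s)^{1/3}$. For larger $s$, use
the tuning for $s=T^{-1/2}$. For smaller $s$, use a small enough step size and
$E_T\le T$. In regime (a), $\beta\to1$, so we may instead take
$\eta=(1-o(1))s/(1-\beta)$. This gives $E_T^2\le(3+o(1))(T/s)^{2/3}$.

For the lower bound, move (ii) allows any unit vector $w_t$ orthogonal to
$\theta_t$. Choosing its sign so that $w_t^\T x_{t-1}\ge0$ gives the familiar
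bound $\cE_d(s,T)\ge\sqrt T$. By Theorem~\ref{thm:multi}(a), there is a universal
$C_0\ge1$ such that $\cE_d(s,T)\ge\frac12(T/s)^{1/3}$ whenever
$C_0T^{-2}\le s\le C_0^{-1}T^{-1/2}$. If this interval is empty, then $T$ is
bounded and the bound $\sqrt T$ suffices. That bound also suffices for $s$ above
the interval. For $s$ below it, monotonicity in $s$ gives
$\cE_d(s,T)\ge\frac12C_0^{-1/3}T$. \qed

\end{document}
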